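# What the Spectral Radius Guarantees for Gauss–Seidel: A Sharp Safe-guard Number for the Inexact ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact alternating direction method of multipliers (ADMM) of Yue, Yang, Wang and Yuan iterates on a positive definite system of order $p$ until the warm-start residual has dropped by a factor $\sigma$. For a stationary solver whose iteration matrix has spectral radius $\rho$, they estimate that $\lceil\log_\rho\sigma\rceil$ sweeps suffice. We determine what the spectral radius actually guarantees for the Gauss–Seidel method. For fixed $\rho,\sigma\in(0,1)$ and $p\to\infty$, the worst-case number of sweeps needed to reduce the energy norm of the error by $\sigma$ is
$$(1+o(1))\,\frac{\rho}{1-\rho}\,p .$$
The lower bound comes from an explicit matrix, and it also holds for the residual test inside the ADMM. The upper bound holds for every symmetric positive definite matrix. It extends to successive over-relaxation with parameter $\omega$, with the constant $(\rho+\omega-1)/(1-\rho)$. Finally, consider LASSO problems with $p$ rows, unit penalty parameter, data matrix of norm at most $p^2$ and Gauss–Seidel spectral radius at most $\rho$. The same quantity is the asymptotically sharp threshold for the fixed number of sweeps that makes the ADMM converge on all these problems from all initial points.

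**Keywords:** Alternating direction method of multipliers; LASSO; Gauss–Seidel method; Spectral radius; Nonnormal matrices; Lower bound

## 1 Introduction

We study how many inner sweeps the ADMM needs when its linear systems are solved by the Gauss–Seidel method. Our model is the LASSO problem
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Qx-q\|^2+\tau\|x\|_1,\qquad Q\in\mathbb R^{p\times n},\quad q\in\mathbb R^p,\quad \tau>0. \tag{1.1}$$
With the splitting $x=y$ and a penalty parameter $\beta>0$, the main work in an ADMM iteration is a linear system with the $p\times p$ matrix
$$\hat H=I+\tfrac1\beta QQ^\top ; \tag{1.2}$$
see [2]. When $p$ is large, this system is solved only approximately.

Convergence survives if the errors are summable [5] or pass a relative test [6]. A common alternative is to run a fixed number of warm-started inner steps, for instance Gauss–Seidel sweeps [8]. Convergence proofs for such schemes are available for suitable symmetric preconditioners [3] and for certain other inner solvers [9].

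Yue, Yang, Wang and Yuan [19] connect the two approaches. They prove that it is enough to reduce the warm-start residual by a fixed factor $\sigma$, of order $1/(1+\|Q\|/\sqrt\beta)$. They call a number of inner steps that always achieves this reduction a *safe-guard number*. For the Jacobi, Gauss–Seidel and successive over-relaxation (SOR) methods, with iteration matrix $T$, they use the asymptotic convergence rate to estimate this number by
$$\big\lceil \log_{\rho(T)}\sigma\big\rceil ; \tag{1.3}$$
see [19, Section 5.2]. They claim that (1.3) is exact only in special cases. It is attractive for big datasets because $p$ does not appear in it. This raises two questions. What is the smallest safe-guard number that can be certified from $\rho(T)$? And could a better analysis of the ADMM manage with fewer sweeps?

Earlier work does not answer these questions, as far as we know. The worst-case bounds for Gauss–Seidel and the equivalent Kaczmarz method in [10, 11, 13, 18] are expressed through the coefficient matrix rather than through $\rho(T)$. It is well understood that eigenvalues can mispredict the early behavior of a nonnormal iteration, and [16] gives Gauss–Seidel and SOR examples, notably for nonsymmetric systems.

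For a positive definite system, $T$ is a contraction in the energy norm. The powers of a general contraction with given spectral radius were studied by Pták [12], and later resolvent and power estimates appear in [4, 15]. In this theory the resolvent is controlled by the reciprocal of a Blaschke product, as in (4.6) below. This gives decay after about $p(1+\rho)/(1-\rho)$ steps. It leaves open whether Gauss–Seidel matrices, which are very special contractions, can have a delay proportional to $p$.

We prove three results, in which $\rho\in(0,1)$ is fixed.

1. There is an explicit LASSO problem with $\rho(T)=\rho$ and $\|Q\|/\sqrt\beta=O(p)$ on which the first iteration of the method of [19] takes at least $p\rho/(1-\rho)-O(\sqrt p)$ Gauss–Seidel sweeps. For this problem, (1.3) is $O(\log p)$ when $\sigma$ is near its largest admissible value (Theorem 3.2).
2. For every symmetric positive definite matrix with $\rho(T)\le\rho$, the energy norm of the Gauss–Seidel error decays exponentially once $(1+\varepsilon)p\rho/(1-\rho)$ sweeps have been made, with constants independent of $p$ (Theorem 4.5). Hence $\rho/(1-\rho)$ is the exact constant. It is smaller than the general one by the factor $(1+\rho)/\rho$.
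3. For LASSO problems with $\beta=1$, $\|Q\|\le p^2$ and $\rho(T)\le\rho$, the same constant separates the fixed sweep counts for which the ADMM always converges from those for which it can fail, as $p\to\infty$ (Corollary 5.4). Thus no other convergence analysis can lower it.

Section 2 states the algorithm. Section 3 gives the example, and Section 4 proves the matching upper bound. Section 5 treats the ADMM with a fixed number of sweeps, and Section 6 concludes.

## 2 Algorithm

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\gamma=\|Q\|/\sqrt\beta$. At iteration $k$, put
$$h^k=Q^\top q+\beta y^k+\lambda^k,\qquad e_k(\eta)=\tfrac1\beta Qh^k-\hat H\eta . \tag{2.1}$$
The inner system is $e_k(\eta)=0$. The criterion of [19] is
$$\|e_k(\eta^{k+1})\|\le\sigma\,\|e_k(\eta^k)\|, \tag{2.2}$$
and we call $\sigma$ *admissible* if
$$0<\sigma<\frac{\sqrt2}{\sqrt2+\gamma}. \tag{2.3}$$
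Let $\mathcal S(\cdot,t)$ denote entrywise soft thresholding at level $t$.

**Algorithm 1** (InADMM of [19] for (1.1)). Given $(\eta^0,y^0,\lambda^0)$, repeat for $k=0,1,\dots$:

1. Starting from $\eta^k$, compute $\eta^{k+1}$ satisfying (2.2).
2. Set $x^{k+1}=(h^k-Q^\top\eta^{k+1})/\beta$.
3. Set $y^{k+1}=\mathcal S(x^{k+1}-\lambda^k/\beta,\ \tau/\beta)$.
4. Set $\lambda^{k+1}=\lambda^k-\beta(x^{k+1}-y^{k+1})$.

We use the following result without proof.

**Theorem 2.1** ([19, Theorem 3.5]). *If $\sigma$ is admissible, then the iterates $(x^k,y^k,\lambda^k)$ of Algorithm 1 converge, and the common limit of $x^k$ and $y^k$ solves (1.1).*

Write $\hat H=D-L-L^\top$ with $D$ diagonal and $L$ strictly lower triangular. For $\omega\in(0,2)$, one SOR sweep multiplies the error by
$$T=I-S^{-1}\hat H,\qquad S=D/\omega-L. \tag{2.4}$$
The Gauss–Seidel method is the case $\omega=1$. The energy norm of a matrix $Z$ is $\|Z\|_{\hat H}=\|\hat H^{1/2}Z\hat H^{-1/2}\|$. It is classical that $\|T\|_{\hat H}<1$ and $\rho(T)\ge|1-\omega|$; see [11, 17].

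After $m$ sweeps the residual has been multiplied by $\hat HT^m\hat H^{-1}$. If $\sigma$ is admissible, the condition number of $\hat H$ is at most $1+\gamma^2<2/\sigma^2$. Hence
$$\|\hat HT^m\hat H^{-1}\|\le\frac{\sqrt2}{\sigma}\,\|T^m\|_{\hat H}. \tag{2.5}$$

We write ADMM($m$) for Algorithm 1 with Step 1 replaced by exactly $m$ sweeps from $\eta^k$. The sweeps are Gauss–Seidel sweeps, except in Section 4, where $\omega$ is arbitrary.

## 3 A lower bound for the safe-guard number

In this section we construct a matrix on which Gauss–Seidel carries the error from coordinate to coordinate at a constant speed, with almost no loss.

### 3.1 Preliminaries

Fix $p\ge2$ and $\rho\in(0,1)$, and put
$$d=p-1,\qquad N=\frac{d\rho}{1-\rho}.$$
Index the coordinates by $0,\dots,d$, and let $u_0,\dots,u_d$ be the standard basis. Define the unit vectors
$$a_0=u_0,\qquad a_i=\sqrt\rho\,u_0-\sqrt{1-\rho}\,u_i\quad(1\le i\le d),$$
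and let $V=[a_0,\dots,a_d]$ and $G=V^\top V$. Thus $G$ has unit diagonal, $G_{0i}=\sqrt\rho$ for $i\ge1$, and $G_{ij}=\rho$ for distinct $i,j\ge1$. Apart from its first row and column, this is the matrix with constant off-diagonal entries used by Sun and Ye [13].

We have $\|G\|\le\operatorname{tr}G=p$. Since $u_i=(\sqrt\rho\,a_0-a_i)/\sqrt{1-\rho}$, we also have
$$\|G^{-1}\|\le\|V^{-1}\|_F^2=1+d\,\frac{1+\rho}{1-\rho}.$$
Therefore
$$\frac{1-\rho}{2p}\,I\preceq G\preceq pI. \tag{3.1}$$

All positive multiples of $G$ have the same Gauss–Seidel matrix $T$. Put $\Gamma=VTV^{-1}$, so that $\|T^m\|_G=\|\Gamma^m\|$. For $m\ge1$, let $X_m$ be a negative binomial random variable with generating function $\big(\rho/(1-(1-\rho)z)\big)^m$. Then
$$\mathbb EX_m=\frac{m(1-\rho)}\rho=\frac{dm}N,\qquad \operatorname{Var}X_m=\frac{\mathbb EX_m}{\rho}. \tag{3.2}$$

**Proposition 3.1.** *The eigenvalues of $T$ are $0$ and $\rho$. For $m\ge1$, column $0$ of $\Gamma^m$ vanishes, and for $1\le i,j\le d$,*
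$$(\Gamma^m)_{ij}=\mathbb P(X_m=i-j),\qquad (\Gamma^m)_{0j}=\sqrt{\tfrac{1-\rho}{\rho}}\;(\Gamma^m)_{dj}. \tag{3.3}$$

*Proof.* We use the standard correspondence between Gauss–Seidel and alternating projections. Updating coordinate $i$ multiplies the error by $I-u_iu_i^\top G$. Conjugation by $V$ turns this matrix into $P_i=I-a_ia_i^\top$, so $\Gamma=P_d\cdots P_1P_0$.

The projection $P_0$ sets $v_0$ to zero. For $i\ge1$, the projection $P_i$ changes only $v_0$ and $v_i$. It replaces $v_i$ by $\rho v_i+\sqrt{\rho(1-\rho)}\,v_0$. Its output is orthogonal to $a_i$, so the new $v_0$ is $\sqrt{(1-\rho)/\rho}$ times the new $v_i$. Consequently $v'=\Gamma v$ satisfies
$$v_1'=\rho v_1,\qquad v_i'=\rho v_i+(1-\rho)v_{i-1}'\quad(2\le i\le d),\qquad v_0'=\sqrt{\tfrac{1-\rho}\rho}\;v_d'.$$
Thus column $0$ of $\Gamma$ vanishes, and the block of $\Gamma$ on the coordinates $1,\dots,d$ is $\rho(I-(1-\rho)J)^{-1}$, where $J$ is the lower shift. This block is triangular with diagonal $\rho$. Expanding its $m$-th power in powers of $J$ gives (3.3). □

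### 3.2 Stagnation

By (3.3), each sweep moves the error about $(1-\rho)/\rho$ positions. A wide pulse therefore survives for almost $N$ sweeps.

**Theorem 3.2.** *Let $\rho,\sigma\in(0,1)$ and $\beta,\tau>0$. Put*
$$\ell=\left\lceil\frac{4\sqrt{d/\rho}}{1-\sigma}\right\rceil,\qquad N_\sigma=\frac{\rho}{1-\rho}(d-2\ell),$$
*and assume $2\ell\le d$. There is a problem (1.1) with $p$ rows, $\gamma^2\le4p^2/(1-\rho)$ and $\rho(T)=\rho$, whose matrix $Q$ does not depend on $\sigma$, such that:*

1. *$\|T^m\|_{\hat H}>\sigma$ for all integers $0\le m\le N_\sigma$;*
2. *Algorithm 1, started from zero, needs more than $N_\sigma$ Gauss–Seidel sweeps to satisfy (2.2) at its first iteration.*

*Proof.* Let $\hat H=\frac{4p}{1-\rho}G$, so that $\hat H\succeq2I$ by (3.1). Take any $Q$ with $QQ^\top=\beta(\hat H-I)$. The bound on $\gamma$ follows from (3.1). Put
$$v=u_1+\dots+u_\ell,\qquad r=V^\top v,\qquad q=(\hat H-I)^{-1}r.$$
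With the zero initial point, $e_0(\eta^0)=(\hat H-I)q=r$, and $\|r\|^2=(1-\rho)\ell$.

The case $m=0$ is trivial, so let $1\le m\le N_\sigma$ and $w=\Gamma^mv$. The residual after $m$ sweeps is $GT^mG^{-1}r=V^\top w$. By (3.3), for $i\ge1$,
$$w_i=\mathbb P(X_m+1\le i\le X_m+\ell),\qquad (V^\top w)_i=-\sqrt{1-\rho}\,(w_i-w_d).$$
By (3.2), $\mathbb EX_m\le d-2\ell$ and $\mathbb E|X_m-\mathbb EX_m|\le\sqrt{d/\rho}$. With $j=\lfloor\mathbb EX_m\rfloor$ we obtain
$$\sum_{i=j+1}^{j+\ell}w_i\ge\ell-\mathbb E|X_m-j|\ge\ell-1-\sqrt{d/\rho}.$$
Markov's inequality gives
$$\ell w_d\le\ell\,\mathbb P(X_m-\mathbb EX_m\ge\ell)\le\sqrt{d/\rho}.$$
Hence
$$\sum_{i=j+1}^{j+\ell}w_i\ \ge\ \sum_{i=j+1}^{j+\ell}(w_i-w_d)\ \ge\ \ell-3\sqrt{d/\rho}\ >\ \sigma\ell .$$
The Cauchy–Schwarz inequality now yields $\|w\|>\sigma\|v\|$ and $\|V^\top w\|>\sigma\|r\|$. These are the two assertions. □

### 3.3 More discussions

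For $\rho=1/2$, the matrix $G$ is a diagonal rescaling of the matrix with diagonal $(1,2,\dots,2)$ and all other entries equal to $1$. If $p=10^6$, then $\sigma=2^{-21}$ is admissible for the problem in Theorem 3.2. The estimate (1.3) is $21$ sweeps, while more than $977{,}000$ are needed.

**Remark 3.3.** No fixed reordering of the unknowns helps in the energy norm. After relabeling $1,\dots,d$, any ordering of the projections is a cyclic shift of the one above. Its product is then $Z_1Z_2$, where $Z_1,Z_2$ are contractions with $Z_2Z_1=\Gamma$. So its spectral radius is $\rho$, and $\|(Z_1Z_2)^m\|\ge\|\Gamma^{m+1}\|$.

**Remark 3.4.** The example has a Jordan block of order $p-1$ and a condition number that grows with $p$. Some nonnormality and some ill-conditioning are both necessary.

- If $T$ is self-adjoint in the energy inner product, as for the Jacobi and symmetric Gauss–Seidel methods, then $\|T^m\|_{\hat H}=\rho(T)^m$. For $0<\rho(T)<1$, (2.5) then gives the safe-guard number $\lceil\log_{\rho(T)}(\sigma^2/\sqrt2)\rceil$, which is comparable to (1.3).
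- For a matrix with unit diagonal and bounded condition number, $O(\log^2p)$ Gauss–Seidel sweeps halve the energy norm [10].

## 4 Worst-case upper bound

We now show that no positive definite matrix stagnates asymptotically longer than the example.

### 4.1 Preliminaries

Fix $\omega\in(0,2)$ and $\rho\in(0,1)$ with $\rho\ge|1-\omega|$, and put
$$\alpha=\frac\omega{2-\omega},\qquad b=\frac{1+\rho}{1-\rho},\qquad t_0=\frac{2-\omega}{1-\rho},\qquad c_*=b-t_0=\frac{\rho+\omega-1}{1-\rho}\ge0 .$$
In this section $\hat H$ is any symmetric positive definite matrix of order $p$ whose SOR matrix satisfies $\rho(T)\le\rho$. Define
$$C=\hat H^{1/2}T\hat H^{-1/2},\qquad B=(I+C)(I-C)^{-1},\qquad R=\tfrac12(B+B^*).$$
The eigenvalues $b_1,\dots,b_p$ of $B$ lie in the image of the disc $|z|\le\rho$ under $z\mapsto(1+z)/(1-z)$. Therefore
$$|b_j|\le b,\qquad \operatorname{Re}b_j\ge1/b. \tag{4.1}$$

For a general contraction one knows only that $\operatorname{tr}R\le bp$. The next proposition shows that, for SOR, large eigenvalues of $R$ can carry only about $c_*p$ of this trace. It is the only place where the structure of SOR is used. We write $(\cdot)_+$ for the positive part of a Hermitian matrix.

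**Proposition 4.1.** *We have $R\succ0$ and $\operatorname{tr}R^{-1}=\alpha p$. For every $t>t_0$,*
$$\operatorname{tr}(R-tI)_+\le\frac{c_*\,p}{1-t_0/t}. \tag{4.2}$$

*Proof.* By (2.4), $I+B=2(I-C)^{-1}=2\hat H^{-1/2}S\hat H^{-1/2}$. Since $S+S^\top-\hat H=D/\alpha$, it follows that
$$R=\alpha^{-1}\hat H^{-1/2}D\hat H^{-1/2}.$$
Thus $R\succ0$ and $\operatorname{tr}R^{-1}=\alpha\operatorname{tr}(D^{-1}\hat H)=\alpha p$.

Because $S$ is triangular, $\det S=\omega^{-p}\det D$. Hence $\det R=(1-\omega/2)^p\det(I+B)$. Put $\xi_j=\operatorname{Re}b_j$. Using $t_0=(1-\omega/2)(1+b)$, we get
$$\operatorname{tr}R=\sum_j\xi_j,\qquad \det(R/t_0)=\prod_j\frac{|1+b_j|}{1+b}\ge\prod_j\frac{1+\xi_j}{1+b}. \tag{4.3}$$

For $\xi>0$ let $\chi(\xi)=\xi-t_0-t_0\log(\xi/t_0)$. Write $\chi=\chi_-+\chi_+$, where $\chi_-$ vanishes on $[t_0,\infty)$ and $\chi_+$ vanishes on $(0,t_0]$. Both parts are nonnegative and convex, because $\chi$ is convex and $\chi(t_0)=\chi'(t_0)=0$.

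In a Schur basis of $B$, the diagonal entries of $R$ are the $\xi_j$. Jensen's inequality therefore gives $\operatorname{tr}\chi_-(R)\ge\sum_j\chi_-(\xi_j)$. Together with (4.3), this yields
$$\operatorname{tr}\chi_+(R)\le\sum_jf(\xi_j),\qquad f(\xi)=\xi-t_0-t_0\log\frac{1+\xi}{1+b}-\chi_-(\xi).$$
The derivative of $f$ is $t_0/\xi-t_0/(1+\xi)$ for $\xi\le t_0$, and $1-t_0/(1+\xi)$ for $\xi\ge t_0$. Both are positive, so $f(\xi_j)\le f(b)\le c_*$.

Finally, convexity and nonnegativity give $\chi_+(\xi)\ge(1-t_0/t)(\xi-t)_+$. This proves (4.2). □

The next estimate bounds an inverse by a ratio of determinants. The matrix $\Theta$ in its proof is a form of the characteristic function from the theory of contractions [14].

**Proposition 4.2.** *Let $X,Y,P$ be Hermitian, with $P\succ0$, $-P\preceq X\preceq P$ and $X+iY$ invertible. Then*
$$\Delta:=\left|\frac{\det(P+iY)}{\det(X+iY)}\right|\ge1,\qquad \|(X+iY)^{-1}\|\le3\,\|P^{-1}\|\,\Delta .$$

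*Proof.* Put $Z=P+iY$, $F=(P-X)^{1/2}$ and $\Theta=I-FZ^{-1}F$. Then $X+iY=Z-F^2$ and $|\det\Theta|=1/\Delta$. Moreover,
$$I-\Theta^*\Theta=F(Z^*)^{-1}(P+X)Z^{-1}F\succeq0 .$$
All singular values of $\Theta$ are thus at most one. Hence $\Delta\ge1$ and $\|\Theta^{-1}\|\le\Delta$.

We have $\|P^{1/2}Z^{-1}P^{1/2}\|\le1$ and $F^2\preceq2P$. So $\|Z^{-1}\|\le\|P^{-1}\|$, and both $\|Z^{-1}F\|^2$ and $\|FZ^{-1}\|^2$ are at most $2\|P^{-1}\|$. The Woodbury identity
$$(Z-F^2)^{-1}=Z^{-1}+Z^{-1}F\Theta^{-1}FZ^{-1}$$
completes the proof. □

### 4.2 Resolvent estimates

We bound the resolvent of $B$ at $s=s_1+is_2$ in two regions. The first is the region of large $|s|$. It corresponds to slowly varying errors and determines the constant.

**Proposition 4.3.** *For every $\varepsilon>0$ there is $r_0=r_0(\omega,\rho,\varepsilon)$ such that, whenever $s_1\ge0$ and $|s|\ge r_0$,*
$$\|(sI-B)^{-1}\|\le3(1+\alpha)p\,\exp\Big(2(c_*+\varepsilon)\,p\operatorname{Re}\frac1s\Big). \tag{4.4}$$

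*Proof.* Define
$$U(s)=\frac1p\log\frac{\|(sI-B)^{-1}\|}{3(1+\alpha)p}.$$
This function is continuous and subharmonic off the spectrum of $B$, and it tends to $-\infty$ at infinity.

Fix $t>b$ so large that $c_1:=c_*/(1-t_0/t)\le c_*+\varepsilon/2$. Put $t_1=t+1$ and $E=(R-tI)_+$. By (4.2),
$$\operatorname{tr}E\le c_1p. \tag{4.5}$$
Write $sI-B=X+iY$ with $X=s_1I-R$ and $Y$ Hermitian. We apply Proposition 4.2 with two choices of $P$.

*First choice.* For $s_1\ge0$, take $P'=s_1I+R$. Then $-P'\preceq X\preceq P'$, $\|P'^{-1}\|\le\alpha p$ and $P'+iY=sI+B^*$. Hence $U\le g_1$, where
$$g_1(s)=\frac1p\sum_j\log\left|\frac{s+\bar b_j}{s-b_j}\right|=\frac1{2p}\sum_j\log\left(1+\frac{4s_1\operatorname{Re}b_j}{|s-b_j|^2}\right). \tag{4.6}$$
By (4.1),
$$g_1(s)\le\frac{8bs_1}{|s|^2}\qquad\text{for }s_1\ge0,\ |s|\ge2b. \tag{4.7}$$
Also, (4.6) shows that $U\le0$ on the imaginary axis.

*Second choice.* For $s_1>t$, take
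$$P''=X+2E=(s_1-t)I+|R-tI|.$$
Then $P''\succ0$. Since $R-E\preceq tI$, we also have $-P''\preceq X\preceq P''$. The function
$$g_2(s)=\frac1p\log\left|\frac{\det(sI-B+2E)}{\det(sI-B)}\right|$$
is harmonic for $s_1>t$, because neither determinant vanishes there. Proposition 4.2 shows that $g_2\ge0$, and that $U\le g_2$ for $s_1\ge t_1$. Since $0\prec P''\preceq P'$, the same proposition, with $(P'',P')$ in place of $(X,P)$, gives $g_2\le g_1$.

*Combining the two bounds.* On the half-plane $s_1\ge t_1$, the function $g_2$ is continuous and tends to zero at infinity. It is therefore the Poisson integral of $\phi(\xi)=g_2(t_1+i\xi)\ge0$:
$$g_2(s)=\frac1\pi\int_{\mathbb R}\frac{(s_1-t_1)\,\phi(\xi)}{|s-t_1-i\xi|^2}\,d\xi\qquad(s_1>t_1).$$
As $s\to+\infty$ along the real axis, $(s-t_1)g_2(s)\to2\operatorname{tr}E/p$. Monotone convergence and (4.5) give $\frac1\pi\int\phi\le2c_1$. By (4.7), $\phi(\xi)\le8bt_1/\xi^2$ for $|\xi|\ge2b$.

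Split the integral at $|\xi|=|s|^{2/3}$. For $s_1>t_1$ and large $|s|$ we get
$$U(s)\le\frac{2c_1s_1}{(|s|-t_1-|s|^{2/3})^2}+\frac{8bt_1}{|s|^{4/3}}=2c_1\operatorname{Re}\frac1s+O(|s|^{-4/3}).$$
For $0\le s_1\le t_1$, (4.7) gives $U(s)\le8bt_1/|s|^2$. All constants here depend only on $\omega,\rho,\varepsilon$. So there is $r\ge2b$, depending only on these parameters, such that
$$U(s)\le2c_1\operatorname{Re}\frac1s+\frac\varepsilon{2r}\qquad\text{for }|s|=r,\ s_1\ge0 .$$

*Removing the additive error.* On the domain $\{s_1>0,\ |s|>r\}$ consider the nonnegative harmonic function
$$\psi(s)=\frac2\pi\arg\frac{s+ir}{s-ir}=\frac2\pi\arctan\frac{2rs_1}{|s|^2-r^2}.$$
It tends to $1$ on the open semicircle. The subharmonic function $U-2c_1\operatorname{Re}(1/s)-\varepsilon\psi/(2r)$ thus has nonpositive upper limit at every boundary point and at infinity. By the maximum principle it is nonpositive.

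For $|s|\ge2r$ we have $\psi(s)\le2r\operatorname{Re}(1/s)$. Hence $U(s)\le(2c_1+\varepsilon)\operatorname{Re}(1/s)$ there, which gives (4.4) with $r_0=2r$. □

The second region is a thin strip along the imaginary axis. Here we use a determinant bound of Carleman type; see [7] for this technique. Put
$$\Phi(\theta)=\frac1p\log\det(I+\theta^2R^{-2}).$$
Since $\int_0^\infty\theta^{-2}\log(1+\theta^2\mu^2)\,d\theta=\pi\mu$ for $\mu>0$, Proposition 4.1 gives
$$\int_0^\infty\frac{\Phi(\theta)}{\theta^2}\,d\theta=\pi\alpha. \tag{4.8}$$

**Proposition 4.4.** *If $0\le s_1\le\theta\le1/(2b)$, then*
$$\|(sI-B)^{-1}\|\le(1+\alpha p)^2\exp\big(p\,\Phi(\theta)+2pb^2\theta^2\big).$$

*Proof.* Let $W=(B-is_2I)^{-1}$. The Hermitian part of $W^{-1}$ is $R$, so $W=R^{-1/2}W_0R^{-1/2}$ with $\|W_0\|\le1$. In particular, $\|W\|\le\alpha p$.

Put $Z=I-s_1^2W^2$. By (4.1), the eigenvalues of $W$ have modulus at most $b$. Thus
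$$|\det Z|\ge(1-b^2\theta^2)^p\ge e^{-2pb^2\theta^2}.$$

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ denote singular values. Horn's product inequality [1, Chapter III] gives $\prod_{j\le l}\varsigma_j(W^2)\le\prod_{j\le l}\varsigma_j(R^{-2})$ for every $l$. The function $u\mapsto\log(1+\theta^2e^u)$ is convex and increasing, so it preserves weak majorization [1, Chapter II]. Therefore
$$\|Z^{-1}\|\,|\det Z|=\prod_{j<p}\varsigma_j(Z)\le\prod_{j\le p}\big(1+\theta^2\varsigma_j(W^2)\big)\le e^{p\Phi(\theta)}.$$
The claim follows from $(B-sI)^{-1}=Z^{-1}(I+s_1W)W$. □

### 4.3 Safe-guard numbers

We now integrate the resolvent over a circle. Its radius depends on the matrix, and (4.8) lets us choose it from a fixed range.

**Theorem 4.5.** *For every $\varepsilon>0$ there are $K,c>0$, depending only on $\omega,\rho,\varepsilon$, with the following property. If $\hat H$ is symmetric positive definite of any order $p$ and its SOR matrix satisfies $\rho(T)\le\rho$, then*
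$$\|T^m\|_{\hat H}\le Ke^{-cm}\qquad\text{for all integers }m\ge\Big(\frac{\rho+\omega-1}{1-\rho}+\varepsilon\Big)p .$$

*Proof.* All implied constants depend only on $\omega,\rho,\varepsilon$. Take $r_0\ge1$ from Proposition 4.3 with $\varepsilon/4$ in place of $\varepsilon$. Enlarge it so that
$$(c_*+\varepsilon/4)(1+r_0^{-2})\le c_*+\varepsilon/2.$$
Put
$$\varepsilon'=\frac{\varepsilon}{4r_0^2},\qquad \theta_0=\min\Big\{\frac1{2b},\ \frac{\varepsilon'}{2b^2},\ \frac12\log\frac1\rho\Big\},\qquad \theta_1=\theta_0e^{-\pi\alpha/\varepsilon'} .$$
By (4.8), the average of $\Phi(\theta)/\theta$ over $[\theta_1,\theta_0]$ with respect to $d\theta/\theta$ is at most $\varepsilon'$. Choose $\theta$ in this interval with $\Phi(\theta)\le\varepsilon'\theta$, and let $\delta=\theta/r_0^2$. Then $\delta\ge\delta_1:=\theta_1/r_0^2$ and $e^{-\delta}>\rho$.

Let $|z|=e^{-\delta}$ and $s=(1+z)/(1-z)$. Then
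$$0<2s_1=(1+|s|^2)\tanh\delta\le\delta(1+|s|^2).$$
There are two cases.

- If $|s|\ge r_0$, then $2\operatorname{Re}(1/s)\le\delta(1+r_0^{-2})$, and Proposition 4.3 applies.
- If $|s|\le r_0$, then $s_1\le\theta$, and Proposition 4.4 applies with exponent at most $2\varepsilon'\theta p=\varepsilon\delta p/2$.

In both cases,
$$\|(sI-B)^{-1}\|=O(p^2)\,e^{(c_*+\varepsilon/2)\delta p}.$$
Next, we have
$$(zI-C)^{-1}=\frac{s+1}2\Big[(s+1)(sI-B)^{-1}-I\Big],\qquad |s+1|\le\frac2{1-e^{-\delta_1}} .$$
Cauchy's formula on the circle $|z|=e^{-\delta}$ therefore gives
$$\|C^m\|=O(p^2)\exp\big(-\delta\,[\,m-(c_*+\varepsilon/2)p\,]\big).$$
If $p\le m/(c_*+\varepsilon)$, the right-hand side is
$$O(m^2)\exp\Big(-\frac{\delta_1\varepsilon\, m}{2(c_*+\varepsilon)}\Big).$$
This is at most $Ke^{-cm}$ with $c=\delta_1\varepsilon/(4(c_*+\varepsilon))$ and a suitable $K$. □

Theorem 3.2(1) and the case $\omega=1$ of Theorem 4.5 together determine the worst case of the Gauss–Seidel method.

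**Corollary 4.6.** *Fix $\rho,\sigma\in(0,1)$. Let $m_*(p)$ be the least $m$ such that $\|T^m\|_{\hat H}\le\sigma$ for every symmetric positive definite $\hat H$ of order $p$ whose Gauss–Seidel matrix satisfies $\rho(T)\le\rho$. Then*
$$\lim_{p\to\infty}\frac{m_*(p)}p=\frac\rho{1-\rho}.$$

We also obtain a rigorous replacement for (1.3).

**Corollary 4.7.** *For every $\varepsilon>0$ there is $K'=K'(\omega,\rho,\varepsilon)$ with the following property. Consider a problem (1.1) with $\rho(T)\le\rho$, an admissible $\sigma$, and an integer*
$$m\ge\max\Big\{\Big(\frac{\rho+\omega-1}{1-\rho}+\varepsilon\Big)p,\ \ K'\log\frac2\sigma\Big\}.$$
*Then $m$ SOR sweeps always satisfy (2.2), and ADMM($m$) converges from every initial point.*

*Proof.* By (2.5) and Theorem 4.5, $\|\hat HT^m\hat H^{-1}\|\le\sqrt2Ke^{-cm}/\sigma$. This is at most $\sigma$ if $K'$ is large enough. Now apply Theorem 2.1. □

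## 5 The ADMM with a fixed number of sweeps

The criterion (2.2) is only sufficient for convergence. So Theorem 3.2 leaves open the possibility that ADMM($m$) always converges with far fewer sweeps. In this section we exclude that possibility. We take $\beta=\tau=\omega=1$ and $p\ge2$.

### 5.1 An oscillating mode

Given $\hat H$ and $m\ge1$, put
$$M=\hat H(I-T^m)^{-1},\qquad M_\pm=\tfrac12(M\pm M^\top).$$
The inner step of ADMM($m$) is then
$$M(\eta^{k+1}-\eta^k)=e_k(\eta^k). \tag{5.1}$$
We show that a large skew-symmetric part $M_-$ produces an undamped oscillation.

**Proposition 5.1.** *Suppose that $\hat H\succeq2I$ and $\|M_-\|^2\ge8\|M\|$, and let $\nu\in\{0,\frac12\}$. There are $\theta>0$, a rank-two matrix $Q_1\in\mathbb R^{p\times2}$ with $Q_1Q_1^\top\preceq\hat H-I$, and $v\in\mathbb C^p$ with $Q_1^\top v\ne0$, such that $z=1+i\theta/(1-i\nu\theta)$ satisfies*
$$\big[(z-1)^2M+(2z-1)Q_1Q_1^\top+(z-1)I\big]v=0. \tag{5.2}$$

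*Proof.* With $C=\hat H^{1/2}T\hat H^{-1/2}$ we have $M=\hat H^{1/2}(I-C^m)^{-1}\hat H^{1/2}$. Since $\|C^m\|<1$, the symmetric part of $(I-C^m)^{-1}$ is at least $I/2$. Thus $M_+\succeq\hat H/2\succeq I$. Define the Hermitian matrices
$$W(\theta)=\frac{\theta^2\,(M_+-\nu I)}{1+\nu(2-\nu)\theta^2},\qquad \mathcal K(\theta)=I+2(1-\nu)W(\theta)+i\theta M_- .$$

Let $\theta_0=2/\|M_-\|$. For $0<\theta\le\theta_0$,
$$0\prec W(\theta)\preceq\theta_0^2\|M\|\,I\preceq\tfrac12I.$$
The spectrum of $iM_-$ is symmetric about zero, so it contains $-\|M_-\|$. Hence $\lambda_{\min}(\mathcal K(\theta_0))\le1+1-2=0$, whereas $\mathcal K(0)=I$. By continuity, $\mathcal K(\theta)v=0$ for some $\theta\in(0,\theta_0]$ and some $v\ne0$.

Put $W=W(\theta)$ and $\zeta=1/(z-1)=-\nu-i/\theta$. Then
$$\frac{2z-1}{(z-1)^2}=\zeta^2+2\zeta=-\Big(\frac1{\theta^2}+\nu(2-\nu)\Big)-\frac{2i(1-\nu)}\theta .$$
It follows that $M+(\zeta^2+2\zeta)W+\zeta I=-(i/\theta)\mathcal K(\theta)$. This proves (5.2) with $W$ in place of $Q_1Q_1^\top$.

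Finally, choose $O\in\mathbb R^{p\times2}$ with orthonormal columns whose span contains $W^{1/2}\operatorname{Re}v$ and $W^{1/2}\operatorname{Im}v$. Put $Q_1=W^{1/2}O$. Then $Q_1$ has rank two, $Q_1Q_1^\top\preceq W\preceq\hat H-I$, and $Q_1Q_1^\top v=Wv\ne0$. □

We realize this mode by making the columns of $Q_1$ the active columns of a LASSO problem.

**Proposition 5.2.** *Suppose that $\hat H\succeq2I$ and $\|M_-\|^2\ge8\|M\|$. Each of the following occurs for some problem (1.1) that has a unique solution and satisfies $I+QQ^\top=\hat H$:*

1. *there are initial points, arbitrarily close to the optimal fixed point of ADMM($m$), from which $y^k$ does not converge;*
2. *the optimal fixed point of ADMM($m$) is Lyapunov unstable.*

*Proof.* Take $Q_1,v,z$ from Proposition 5.1, and choose $w\in\mathbb R^p$ with $Q_1^\top w=(1,1)^\top$. Let $Q_0=(\hat H-I-Q_1Q_1^\top)^{1/2}$, and take an integer $l>\|Q_0w\|_\infty^2$. Put
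$$Q_2=l^{-1/2}[\,\underbrace{Q_0,\dots,Q_0}_{l}\,],\qquad Q=[Q_1,Q_2],\qquad x^\star=(1,1,0,\dots,0)^\top,\qquad q=Qx^\star+w.$$
Then $I+QQ^\top=\hat H$.

The first two entries of $Q^\top(q-Qx^\star)=Q^\top w$ equal $1$, and the others lie in $(-1,1)$. So $x^\star$ solves (1.1). All solutions have the same image $Qx$, and hence the same subgradient $Q^\top w$. They are therefore supported on the first two coordinates. As $Q_1$ has rank two, $x^\star$ is the only solution.

Put $\xi=-\frac z{z-1}Q_1^\top v\ne0$. For $\delta\ge0$, consider the sequence
$$\begin{aligned}
\eta^k&=Qx^\star+\delta\operatorname{Re}(z^kv),\\
y^k&=x^\star+\delta\operatorname{Re}\big(z^k(\xi,\,0)\big),\\
\lambda^k&=-Q^\top w+\delta\operatorname{Re}\big(z^k(0,\,Q_2^\top v)\big).
\end{aligned}\tag{5.3}$$
We claim that there is $\delta_0>0$ such that ADMM($m$) maps the $k$-th triple to the next one whenever $\delta|z|^{k+1}\le\delta_0$.

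Indeed, (2.1) and (5.2) give
$$e_k(\eta^k)=-\delta\operatorname{Re}\Big[z^k\Big(\frac{2z-1}{z-1}Q_1Q_1^\top v+v\Big)\Big]=\delta M\operatorname{Re}\big[z^k(z-1)v\big].$$
By (5.1), $\eta^{k+1}$ is as in (5.3). Next, since $\xi-zQ_1^\top v=z\xi$,
$$x^{k+1}-\lambda^k=y^k+Q^\top(q-\eta^{k+1})=x^\star+Q^\top w+\delta\operatorname{Re}\big(z^{k+1}(\xi,\,-Q_2^\top v)\big).$$
The first two entries of $x^\star+Q^\top w$ equal $2$, and the others lie in $(-1,1)$. For small $\delta_0$, thresholding therefore subtracts $1$ from the first two entries and sets the others to zero. This gives $y^{k+1}$ as in (5.3). Then $\lambda^{k+1}=y^{k+1}-(x^{k+1}-\lambda^k)$ is also as in (5.3), and the claim is proved. The case $\delta=0$ is the optimal fixed point.

Since $z$ is not real, the map $\xi'\mapsto(\operatorname{Re}\xi',\operatorname{Re}z\xi')$ is a real-linear bijection from $\mathbb C^2$ to $\mathbb R^4$.

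For $\nu=\frac12$ we have $|z|=1$, so (5.3) is a complete orbit whenever $0<\delta\le\delta_0$. The sequence $z^k\xi$ does not converge, and hence neither does $y^k$. This proves the first assertion.

For $\nu=0$ we have $|z|>1$. For every small $\delta>0$, the orbit follows (5.3) until $\delta|z|^k$ is comparable to $\delta_0$. It thus leaves a neighborhood of the fixed point that does not depend on $\delta$. This proves the second assertion. □

### 5.2 The convergence threshold

It remains to verify the hypotheses for the matrix of Section 3, with a scaling that is polynomial in $p$.

**Theorem 5.3.** *Let $p\ge2$ and $\rho,\varepsilon\in(0,1)$, and let $m$ be an integer with*
$$1\le m\le(1-\varepsilon)\frac{\rho}{1-\rho}(p-1).$$
*Then each assertion of Proposition 5.2 holds for some problem (1.1) with $p$ rows, $\beta=\tau=1$, a unique solution, and*
$$\rho(T)=\rho,\qquad \|Q\|^2\le\frac{64\,p^3}{\varepsilon^2(1-\rho)^3}.$$

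*Proof.* Let $\hat H=\Lambda G$ with $\Lambda=64p^2/(\varepsilon^2(1-\rho)^3)$. By (3.1), $2I\preceq\hat H\preceq\Lambda pI$, which gives the bound on $\|Q\|$. We have
$$M=\Lambda V^\top\Sigma V,\qquad \Sigma=(I-\Gamma^m)^{-1}=\sum_{j\ge0}\Gamma^{jm}.$$
The entries of $\Gamma$ are nonnegative, so $\Gamma^m\le\Sigma\le(I-\Gamma)^{-1}$ entrywise.

We first bound $\|M\|$ from above. As formal power series,
$$\sum_{j\ge1}\Big(\frac\rho{1-(1-\rho)z}\Big)^j=\frac{\rho}{1-\rho}\cdot\frac1{1-z}.$$
By (3.3), every entry of $(I-\Gamma)^{-1}$ is therefore one of
$$0,\qquad1,\qquad\frac\rho{1-\rho},\qquad\frac1{1-\rho},\qquad\sqrt{\frac\rho{1-\rho}}.$$
All of these are at most $1/(1-\rho)$. Since $\|a_i\|_1\le\sqrt2$, every entry of $M$ has modulus at most $2\Lambda/(1-\rho)$. Hence
$$\|M\|\le\frac{2\Lambda p}{1-\rho}.$$

We next bound $\|M_-\|$ from below. For $j\ge1$ we have $\Sigma_{j0}=0$, so
$$2(M_-)_{0j}=\Lambda\,u_0^\top(\Sigma-\Sigma^\top)a_j=-\Lambda\sqrt{1-\rho}\;\Sigma_{0j}.$$
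By (3.2) and Markov's inequality, $\mathbb P(X_m<d)\ge1-m/N\ge\varepsilon$. So (3.3) gives
$$\sum_{j=1}^d\Sigma_{0j}\ge\sqrt{\tfrac{1-\rho}\rho}\;\mathbb P(X_m<d)\ge\varepsilon\sqrt{1-\rho}.$$
Applying the Cauchy–Schwarz inequality to row $0$ of $M_-$, we obtain
$$\|M_-\|^2\ge\frac{\Lambda^2\varepsilon^2(1-\rho)^2}{4p}=\frac{16\Lambda p}{1-\rho}\ge8\|M\|.$$
Proposition 5.2 now applies. □

**Corollary 5.4.** *Fix $\rho,\varepsilon\in(0,1)$. Let $\mathcal P_p$ be the class of problems (1.1) with $p$ rows, $\beta=1$, $\|Q\|\le p^2$ and Gauss–Seidel spectral radius at most $\rho$. For all sufficiently large $p$:*

1. *if $m\ge(1+\varepsilon)\frac{\rho}{1-\rho}p$, then ADMM($m$) converges on every problem in $\mathcal P_p$ from every initial point;*
2. *if $1\le m\le(1-\varepsilon)\frac{\rho}{1-\rho}p$, then ADMM($m$) fails to converge for some problem in $\mathcal P_p$ and some initial point.*

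*Proof.* The value $\sigma=1/(2+p^2)$ is admissible throughout $\mathcal P_p$, and $\log(2/\sigma)=o(p)$. So the first assertion follows from Corollary 4.7, with $\varepsilon\rho/(1-\rho)$ in place of $\varepsilon$.

For the second, apply Theorem 5.3 with $\varepsilon/2$ in place of $\varepsilon$. The resulting problem has $\|Q\|=O(p^{3/2})$, so it belongs to $\mathcal P_p$ for large $p$. □

**Remark 5.5.** The same proof works if $p^2$ is replaced by any larger bound of size $e^{o(p)}$. Some restriction on $\|Q\|$ is natural. Whenever $M_-\ne0$, the hypotheses of Proposition 5.2 hold for all sufficiently large multiples of $\hat H$, and this scaling does not change $T$.

## 6 Conclusions

For symmetric positive definite systems of order $p$, a fixed Gauss–Seidel spectral radius $\rho$ guarantees a fixed reduction of the error only after $(1+o(1))p\rho/(1-\rho)$ sweeps. The same number is the threshold for guaranteed convergence of the ADMM with a fixed number of sweeps on the LASSO class of Corollary 5.4. The convergence theorems of [19] are unaffected, since they assume the criterion (2.2) itself. What fails in the worst case is the replacement of that test by a sweep count that depends only on $\rho(T)$ and $\sigma$.

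Two questions remain. We have not determined the second-order term of $m_*(p)$. For SOR with $\omega\ne1$ we have proved only the upper bound, and we do not know whether the constant $(\rho+\omega-1)/(1-\rho)$ is attained.

## References

[1] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3:1–122, 2011.

[3] K. Bredies and H. Sun. Preconditioned Douglas–Rachford splitting methods for convex-concave saddle-point problems. *SIAM Journal on Numerical Analysis*, 53:421–444, 2015.

[4] E. B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *Journal of Approximation Theory*, 141:189–213, 2006.

[5] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55:293–318, 1992.

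[6] J. Eckstein and W. Yao. Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. *Mathematical Programming*, 170:417–444, 2018.

[7] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[8] T. Goldstein and S. Osher. The split Bregman method for L1-regularized problems. *SIAM Journal on Imaging Sciences*, 2:323–343, 2009.

[9] Y. Liu, Y. Xu, and W. Yin. Acceleration of primal-dual methods by preconditioning and simple subproblem procedures. *Journal of Scientific Computing*, 86, 2021.

[10] P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 52:245–255, 1994.

[11] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numerische Mathematik*, 135:1207–1220, 2017.

[12] V. Pták. Spectral radius, norms of iterates, and the critical exponent. *Linear Algebra and its Applications*, 1:245–260, 1968.

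[13] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520, 2021.

[14] B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[15] O. Szehr, D. Reeb, and M. M. Wolf. Spectral convergence bounds for classical and quantum Markov processes. *Communications in Mathematical Physics*, 333:565–595, 2015.

[16] L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

[17] R. S. Varga. *Matrix Iterative Analysis*. Springer, second edition, 2000.

[18] R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

[19] H. Yue, Q. Yang, X. Wang, and X. Yuan. Implementing the ADMM to big datasets: A case study of LASSO. Preprint, August 2017. A revised version appeared in *SIAM Journal on Scientific Computing*, 40, 2018. Section and theorem numbers refer to the preprint.
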